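# Sharp Moment Requirements for Curing Competing Epidemics over Degree-Based Mean-Field Networks with Linear Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the degree-based mean-field model of two competing epidemics, Chen, Huang, Zhang and Zhu showed that two moments of the degree distribution determine the cheapest eradication strategy. We determine how far this extends to their full steady-state problem, in which the operator may tolerate an endemic strain. Suppose that costs are linear, degrees are at most $K$, and curing is worthwhile on some network. For $e^{-K^{2/3}}\le\varepsilon<1$, the number of moments necessary and sufficient to come within an additive $\varepsilon$ of the optimal cost is
$$\sqrt{jK\ln(1/\varepsilon)}+O(\sqrt K).$$
Here $j=2$ if the naturally dominant strain is the more harmful one and ending its dominance is strictly optimal on some network. Otherwise $j=1$. The implied constant depends on the rates and costs. A binomial formula covers all smaller $\varepsilon$. The lower bound holds for randomized strategies and already among scale-free distributions. In contrast, $O(\log^2(1/\varepsilon))$ suitably chosen degree statistics suffice for every $K$.

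**Index Terms:** Optimal curing, competing epidemics, degree moments, lower bounds.

## I. Introduction

An operator who allocates treatment over a large contact network rarely knows the network in detail. Strategies that depend on only a few summary statistics are therefore attractive. The customary statistics are the moments of the degree distribution, because the first two determine the epidemic threshold of the degree-based mean-field model [2].

Chen, Huang, Zhang and Zhu [1] studied two competing susceptible-infected-susceptible (SIS) epidemics in this model, balancing the cost of curing against the steady-state severity. In the disease-free regime, their optimal strategy depends only on $\langle k\rangle$ and $\langle k^2\rangle$, a property they call distribution independence. They observed that the strategy depends on the degree distribution when one strain survives. This leaves open whether a few more moments would give a nearly optimal strategy in all regimes.

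We show that, in the worst case, they would not, and we find the required number with its leading constant. For the steady-state problem of [1] with linear costs, our contributions are as follows.

1. We divide all choices of rates and costs into three types $j\in\{0,1,2\}$. In type 0, curing never pays. In the other types, accuracy $\varepsilon\ge e^{-K^{2/3}}$ requires $\sqrt{jK\ln(1/\varepsilon)}+O(\sqrt K)$ moments, and this many suffice (Theorem 1).
2. We prove the lower bound with pairs of distributions whose tails have order $k^{-3}$. Both lie within 1% of a common distribution at every degree.
3. We identify the effect of competition. When the operator may have to decide which strain survives, the leading term grows by a factor of exactly $\sqrt2$.
4. We give other degree statistics whose required number does not depend on $K$ (Proposition 2).

### A. Related Work

Resource allocation on a known graph is treated in [3] for one epidemic and in [4] for competing epidemics. Convexity of steady states in the curing rates is discussed in [7]. Under partial information, Preciado, Draief and Jadbabaie [5] bound the epidemic threshold from local network data. Muslim [6] studies a different epidemic model, in which distributions sharing finitely many moments have identical aggregate dynamics. We know of no earlier bound on the number of degree moments needed for near-optimal curing beyond the disease-free result of [1].

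The closest mathematical work concerns approximate inclusion-exclusion and polynomial approximation of the OR function, where the order $\sqrt{K\log(1/\varepsilon)}$ is known [8]–[10]. Those results estimate one linear functional of a distribution. Our task is to minimize an objective that is defined through a fixed point and may be discontinuous.

Several of our tools are borrowed. The polynomial in Lemma 2 is a classical Hahn polynomial, and its least-squares error appears in Wu and Yang [11]. We include a direct derivation. Bounding expectations by polynomials is the Chebyshev–Markov method [13]. Moment-matching measures with decaying tails are used in [12]. Proposition 2 uses Newman's rational function [14].

### B. Organization of the Paper

Section II states the problem. Section III analyzes the equilibrium and constructs two polynomials. Section IV designs curing strategies. Section V proves the lower bound and the main theorem. Section VI gives examples, and Section VII concludes.

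## II. Problem Formulation

Let $P$ be a degree distribution on $\{0,\dots,K\}$. Write $\langle\cdot\rangle$ for its expectation, assume $\langle k\rangle>0$, and put $\lambda=\langle k^2\rangle/\langle k\rangle$. Strain $i\in\{1,2\}$ has spreading rate $\zeta_i>0$, recovery rate $\gamma_i>0$ and curing effort $u_i\ge0$. Its density in degree class $k$ obeys
$$\dot I_{i,k}=-(\gamma_i+u_i)I_{i,k}+\zeta_ik(1-I_{1,k}-I_{2,k})\frac{\langle kI_{i,k}\rangle}{\langle k\rangle}.$$

We use the steady states of [1]. Define the *curing level* $s=\min_i(\gamma_i+u_i)/\zeta_i$. If $s\ge\lambda$, both strains are absent. Otherwise only the strain attaining the minimum survives, with
$$I_k=\frac{k\Theta}{s+k\Theta},\qquad \Theta=\frac{\langle kI_k\rangle}{\langle k\rangle}>0. \tag{1}$$
Its severity is $F_P(s)=\langle I_k\rangle$, and we set $F_P(s)=0$ for $s\ge\lambda$.

Costs are linear, as in the experiments of [1]. The operator pays $\alpha_1u_1+\alpha_2u_2$, plus $w_iF_P(s)$ if strain $i$ survives, where $\alpha_i,w_i>0$. Ties go to the strain with the smaller weight, since an arbitrarily small extra effort achieves this outcome.

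Put $s_i=\gamma_i/\zeta_i$. Label the strains so that $s_1\le s_2$, with $w_1\le w_2$ if $s_1=s_2$. Among efforts with level $s$, the choice $u_i=\zeta_i(s-s_i)_+$ is best for every $P$. The problem is therefore to minimize
$$J_P(s)=\kappa(s)+w(s)F_P(s),\qquad s\ge s_1,$$
where
$$\kappa(s)=\sum_{i=1}^2\alpha_i\zeta_i(s-s_i)_+,\qquad w(s)=\begin{cases}w_1,&s<s_2,\\ \min(w_1,w_2),&s\ge s_2.\end{cases}$$

**Definition 1 (Regret).** The regret of $s$ on $P$ is $J_P(s)-\min J_P$. An $n$-moment strategy chooses $s$, possibly at random, from the rates, the costs, $K$, and the exact values of $\langle k\rangle,\dots,\langle k^n\rangle$. Let $R(n,K)$ be the infimum over these strategies of the worst expected regret over $P$. Let
$$N(\varepsilon,K)=\min\{n:R(n,K)\le\varepsilon\}.$$

Since $K$ moments determine $P$, we have $N(\varepsilon,K)\le K$.

When $w_1>w_2$, the optimal cost is the smaller of
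$$V_1(P)=\min_{s_1\le s\le s_2}(\kappa+w_1F_P)(s),\qquad V_2(P)=\min_{s\ge s_2}(\kappa+w_2F_P)(s).$$

**Definition 2 (Type).** The rates and costs have

- *type 0* if $s_1$ is optimal for every finitely supported $P$;
- *type 2* if $w_1>w_2$ and $V_2(P)<V_1(P)$ for some finitely supported $P$;
- *type 1* otherwise.

Outside type 2, put $\hat J_P=\kappa+w_1F_P$. Let $\mathcal I=[s_1,\infty)$ if $w_1\le w_2$, and $\mathcal I=[s_1,s_2]$ otherwise. Then
$$J_P\le\hat J_P\ \text{ on }\mathcal I,\qquad \min J_P=\min_{\mathcal I}\hat J_P. \tag{2}$$

Define $\bar s$ by $\kappa(\bar s)=\kappa(s_2)+w_1+w_2+1$. All the minima above are attained below $\bar s$, and levels above $\bar s$ have regret at least 1.

Throughout, $c$, $C$, $K_0$ and implied constants are positive and depend only on the rates and costs. Their values may change between occurrences.

## III. Network Equilibrium and Moment Analysis

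### A. Equilibrium Analysis

The substitution $a=s/\Theta$ turns (1) into $I_k=k/(k+a)$. For $a>0$, define
$$\Theta(a)=\frac1{\langle k\rangle}\Big\langle\frac{k^2}{k+a}\Big\rangle,\qquad S(a)=a\Theta(a),\qquad Y(a)=\Big\langle\frac{k}{k+a}\Big\rangle,$$
$$A_i(a)=\Big\langle\frac{k^i}{(k+a)^2}\Big\rangle,\qquad \sigma(a)=\langle k\rangle\frac{A_1(a)}{A_3(a)}.$$
A subscript indicates the distribution when needed. Direct calculation gives
$$S=\lambda-\frac1{\langle k\rangle}\Big\langle\frac{k^3}{k+a}\Big\rangle,\qquad S'=\frac{A_3}{\langle k\rangle}\in(0,1),\qquad Y=\frac{\langle k\rangle(1-\Theta)}{a}. \tag{3}$$
Thus $S$ increases from $0$ to $\lambda$. Its inverse $a_P$ satisfies $a_P(s)\ge s$, and
$$F_P(S(a))=Y(a),\qquad F_P'(S(a))=-\sigma(a).$$

**Lemma 1.**

1. The function $\sigma$ is nonincreasing, and strictly decreasing if $P$ has two distinct positive degrees. Hence $F_P$ is convex.
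2. We have $Y\le\Theta$ and $S\sigma\le1$. Hence $|F_P(s)-F_P(s')|\le|\ln(s/s')|$.
3. For $\rho\ge1$, we have $S(\rho a)\le\rho S(a)$, $Y(\rho a)\ge Y(a)/\rho$ and $\sigma(\rho a)\ge\sigma(a)/\rho^2$.

*Proof.* Differentiating and grouping pairs of degrees gives
$$-\sigma'(a)=\frac{2\langle k\rangle}{A_3^2}\sum_{l<k}P(l)P(k)\frac{lk(k-l)^2(k+l)}{(l+a)^3(k+a)^3}. \tag{4}$$
Also, $F_P$ decreases continuously to zero at $\lambda$. This proves part 1.

The functions $k$, $k/(k+a)$ and $k^2/(k+a)$ increase in $k$. Chebyshev's sum inequality therefore gives $Y\le\Theta$ and $\langle k^2/(k+a)\rangle Y\le A_3$. Since $aA_1\le Y$, part 2 follows.

Part 3 follows from $k+a\le k+\rho a\le\rho(k+a)$. ∎

*Remark:* Suppose that $w_1\le w_2$ and $\lambda>s_1$. By convexity, eradication is optimal exactly when $\kappa'(\lambda-)\le w_1\langle k\rangle^2/\langle k^3\rangle$. In this case, three moments decide whether the two-moment strategy of [1] should be used.

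### B. Two Polynomials

For $0\le d\le K$, let
$$\Lambda_d=\binom{K+d}{d}\Big/\binom Kd,\qquad\text{so that}\qquad \ln\Lambda_d=\sum_{i=1}^d2\operatorname{artanh}\frac{2i-1}{2K+1}. \tag{5}$$
The following construction serves both the upper and the lower bound.

**Lemma 2.** Let $1\le d\le K$ and $L=d^2/K$. There are reals $\nu_0,\dots,\nu_K$ and a polynomial $q$ of degree $d-1$ with these properties.

1. $\sum_k\nu_kf(k)=0$ for every polynomial $f$ of degree less than $d$.
2. $q(k)=\nu_k$ for $1\le k\le K$, $q(0)=1-\Lambda_d$, and $\sum_{k\ge1}\nu_k^2=\Lambda_d-1$.
3. For $a>0$ and $i\ge0$, the function $g(a)=\sum_k\nu_k/(k+a)$ satisfies
$$g(a)\ge\frac{(1+2L)^{-a}}{2a},\qquad |g^{(i)}(a)|\le\frac{i!}{a^{i+1}}.$$

*Proof.* The polynomial
$$W(y)=\binom{y+d-1}{d-1}\binom{K-y}{d}\Big/\binom Kd$$
has degree $2d-1$. It vanishes at $y=1-d,\dots,-1$ and at $y=K-d+1,\dots,K$. Define
$$G(x)=\sum_{k=0}^K\nu_kx^k=(1-x)^d\sum_{y=0}^{K-d}W(y)x^y,\qquad q(k)=\sum_{i=0}^d(-1)^i\binom diW(k-i).$$
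Part 1 holds because $G$ vanishes to order $d$ at 1.

As a $d$th difference of $W$, the polynomial $q$ has degree $d-1$. The zeros of $W$ give $q(k)=\nu_k$ for $1\le k\le K$. They also give $q(0)=1+(-1)^dW(-d)=1-\Lambda_d$. Since $\nu_0=1$, taking $f=q$ in part 1 completes part 2.

Let $\pi(y)$ be the probability that a uniformly random $d$-subset of $\{1,\dots,K\}$ misses $\{1,\dots,y\}$. The union bound gives $\pi(y)\ge1-yd/K$. For $0\le x<1$, the value $G(x)$ is the expectation of $\pi$ under a negative binomial law of mean $dx/(1-x)$. Hence
$$\max\{0,\,1-Lx/(1-x)\}\le G(x)\le1.$$
In particular, $G\ge1/2$ on $[0,1/(1+2L)]$. Part 3 now follows from $g(a)=\int_0^1x^{a-1}G(x)\,dx$. ∎

The second polynomial supplies decay in $k$. Put $\ell=\lceil\sqrt K\rceil$.

**Lemma 3.** There is a polynomial $r$ of degree $\ell-1$, with only positive roots, such that $r(0)=1$ and $0\le r(k)\le1/k$ for $1\le k\le K$. For $a\ge0$, we have $1\le r(-a)\le e^a$, and every derivative of $a\mapsto r(-a)$ lies in $[0,e^a]$.

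*Proof.* Take the Fejér kernel
$$r(K\sin^2\phi)=\frac{\sin^2\ell\phi}{\ell^2\sin^2\phi}.$$
Then $0\le r(k)\le K/(\ell^2k)\le1/k$. Its roots are $x_i=K\sin^2(\pi i/\ell)$ for $1\le i<\ell$, and $\sum_i1/x_i=(\ell^2-1)/(3K)\le1$. The remaining claims follow from $r(-a)=\prod_i(1+a/x_i)$. ∎

## IV. Curing Strategy Design

### A. Design from Moments

The objective has no uniform lower bound on its curvature: $F_P$ is linear below the threshold on a regular network. We avoid the need for such a bound by comparing two networks at slightly different values of $a$.

**Lemma 4.** Let $1\le d\le K$ and put
$$E=(1+1/s_1)^2(\Lambda_d-1)^{-1/2},\qquad \rho=1+96E.$$
Suppose that $\rho\le2$ and that $P,Q$ share their first $d+2\ell$ moments. Then, for $a\ge s_1$,
$$Y_P(\rho a)\le Y_Q(a),\qquad S_P(\rho a)\ge S_Q(a),\qquad \sigma_P(\rho a)\le\sigma_Q(a). \tag{6}$$

*Proof.* Let $z_i$ be the complex roots of $q$, and set $p(x)=r(x)^2\prod_i(1-x/|z_i|)$. This polynomial has degree $d+2\ell-3$, positive roots and $p(0)=1$. Since $\big|1-k/|z_i|\big|\le|1-k/z_i|$, Lemmas 2 and 3 give
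$$|p(k)|\le k^{-2}|q(k)/q(0)|\le k^{-2}(\Lambda_d-1)^{-1/2},\qquad 1\le k\le K.$$

Put $h(a)=1/p(-a)\in(0,1]$. Applying $a/(a+z)\le\ln(1+a/z)$ to each root $z$ of $p$ gives $a|h'|\le h\ln(1/h)\le1$. Let $e_a(k)=p(k)h(a)/(k+a)$. Both
$$\frac1{k+a}-e_a(k)\qquad\text{and}\qquad\frac1{(k+a)^2}+\partial_ae_a(k)$$
are polynomials in $k$ of degree at most $d+2\ell-4$. For $1\le k\le K$ and $a\ge s_1$, we have $1/k\le(1+1/s_1)a/(k+a)$. Therefore
$$|e_a(k)|\le\frac{Ea^2}{(k+a)^3},\qquad|\partial_ae_a(k)|\le\frac{2Ea}{(k+a)^3}. \tag{7}$$

Fix $k_0>0$ and consider
$$f_a(k)=\frac1{k+a},\qquad\chi_a(k)=\frac1{k+a}+\frac{k_0+a}{(k+a)^2}.$$
Let $b$ be the midpoint of $[a,\rho a]$. For $x$ in this interval,
$$-\partial_xf_x\ge\frac1{4(k+b)^2},\qquad-\partial_x\chi_x=\frac{2(k_0+x)}{(k+x)^3}\ge\frac{k_0+b}{8(k+b)^3}.$$
By (7), the polynomial approximations of $f_b$ and $\chi_b$ have errors at most
$$\frac{2Ea}{(k+b)^2}\qquad\text{and}\qquad\frac{6Ea(k_0+b)}{(k+b)^3}.$$
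Each endpoint of the interval is at distance $48Ea$ from $b$. On $\{1,\dots,K\}$, the first polynomial therefore lies between $f_{\rho a}$ and $f_a$, and the second lies between $\chi_{\rho a}$ and $\chi_a$.

Let $\omega$ be a polynomial of degree at most 4 that vanishes at 0 and is nonnegative on $\{1,\dots,K\}$. Equality of moments now yields
$$\langle\omega f_{\rho a}\rangle_P\le\langle\omega f_a\rangle_Q,\qquad\langle\omega\chi_{\rho a}\rangle_P\le\langle\omega\chi_a\rangle_Q.$$
The choices $\omega=k$ and $\omega=k^3$, together with (3), prove the first two claims.

For the third, take $\omega=k(k+k_0)(k-k_0)^2$. The identity $(k_0+x)^2/(k+x)^2=1+(k_0-k)\chi_x(k)$ gives
$$(k_0+x)^2\big(k_0^2A_1(x)-A_3(x)\big)=\langle k(k_0^2-k^2)\rangle+\langle\omega\chi_x\rangle.$$
Choose $k_0^2=\langle k\rangle/\sigma_Q(a)$. This expression vanishes for $Q$ at $x=a$, so it is nonpositive for $P$ at $x=\rho a$. That is the third claim. ∎

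**Proposition 1.** For type $j\in\{1,2\}$ and $1\le d\le K$,
$$R(d+2\ell,K)\le C(\Lambda_d-1)^{-1/j}.$$

*Proof.* If $\rho>2$, use $s_1$, whose regret is at most $w_1$. Otherwise choose any $Q$ with the observed moments, and let $P$ be the true distribution. They have the same $\lambda$, and (6) also holds with $P$ and $Q$ exchanged.

Let $s_1\le v<\lambda$ and $a=a_P(v)$. By (6), $a_Q(v)\le\rho a$. Hence
$$F_Q(v)\ge Y_Q(\rho a)\ge Y_P(\rho^2a)\ge\rho^{-2}F_P(v),$$
$$-F_Q'(v)\ge\sigma_Q(\rho a)\ge\sigma_P(\rho^2a)\ge-\rho^{-4}F_P'(v).$$
By symmetry and Lemma 1,
$$|F_P(v)-F_Q(v)|\le2\ln\rho,\qquad|F_P'(v)-F_Q'(v)|\le\frac{4\ln\rho}{v}. \tag{8}$$
A minimizer of $J_Q$ thus has regret at most $4w_1\ln\rho$. This proves the claim for type 2.

For type 1, let $s_P,s_Q$ minimize $\hat J_P,\hat J_Q$ on $\mathcal I$, and use $s_Q$. By (2), its regret is at most
$$\Delta=\hat J_P(s_Q)-\hat J_P(s_P)+\hat J_Q(s_P)-\hat J_Q(s_Q).$$
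This expression is symmetric, so we may assume $s_Q<s_P$ and $P\ne Q$. Then $s_P\le\lambda$, and (8) gives
$$\Delta=w_1\int_{s_Q}^{s_P}(F_Q'-F_P')\,dv\le4w_1\ln\rho\,\ln\frac{s_P}{s_Q}.$$

If $P$ had only one positive degree $k_0$, the equality $\langle k(k-k_0)^2\rangle=0$ and the common mean would force $Q=P$. So $\sigma_P$ is strictly decreasing. For $s_Q<v<s_P$, convexity and optimality give
$$-w_1F_P'(v)\ge\kappa'(v+)\ge\kappa'(s_Q+)\ge-w_1F_Q'(s_Q).$$
With $a=a_Q(s_Q)$, it follows that $\sigma_P(a_P(v))\ge\sigma_Q(a)\ge\sigma_P(\rho a)$. Consequently,
$$v\le S_P(\rho a)\le S_Q(\rho^2a)\le\rho^2s_Q.$$
Thus $s_P\le\rho^2s_Q$ and $\Delta\le8w_1(\ln\rho)^2$. ∎

### B. Design from Other Statistics

**Proposition 2.** Let $m\ge1$ be an integer and $b_i=s_1e^{i/m}$ for $0\le i\le m^2$. The $m^2+2$ statistics $\langle k\rangle$ and $\langle k/(k+b_i)\rangle$ determine a strategy with regret at most $C2^{-m}$, for every $K$.

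*Proof.* Let $Z(x)=\prod_i(x-b_i)/(x+b_i)$, so that $|Z|\le1$ on $[0,\infty)$. For $a\in[s_1,s_1e^m]$, at least $m$ factors have modulus at most $\tanh(1/2)<1/2$. Hence $|Z(a)|\le2^{-m}$.

Since $Z(x)Z(-x)=1$, the function $(1-Z(a)Z(k))/(k+a)$ is a linear combination of the functions $1/(k+b_i)$. It approximates $1/(k+a)$ with relative error at most $2^{-m}$. The statistics determine the expectations of its products with $k$ and $k^2$. If $P,Q$ share the statistics, then $|\ln(Y_P/Y_Q)|$ and $|\ln(S_P/S_Q)|$ are therefore at most $3\cdot2^{-m}$ at $a$.

Let $s\in[s_1,\bar s]$ satisfy $F_P(s)>0$. If $a_P(s)\le s_1e^m$, Lemma 1 gives $F_Q(s)\ge F_P(s)-6\cdot2^{-m}$. Otherwise it gives $F_P(s)\le s/a_P(s)\le Ce^{-m}$. By symmetry, $|F_P-F_Q|\le C2^{-m}$ on $[s_1,\bar s]$. It suffices to optimize for any consistent $Q$. ∎

## V. Lower Bound and Equilibria Switching

### A. Networks with Equal Moments

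Assume type 1 or 2. Fix a finitely supported distribution $P^0$ that witnesses the type. In type 2, this means $V_2(P^0)<V_1(P^0)$. In type 1, it means $\min_{\mathcal I}\hat J_{P^0}<\hat J_{P^0}(s_1)$.

Let $T_K$ be the distribution proportional to $k^{-3}$ on $\{1,\dots,K\}$, and put $P^1=(1-\tau)P^0+\tau T_K$. As $\tau\to0$, the function $F_{P^1}$ tends to $F_{P^0}$ uniformly in $K$ and on $[s_1,\bar s]$. Indeed, $T_K$ has mean at most 2, so $S(a)$ and $Y(a)$ converge uniformly in $K$ for each $a$. The Lipschitz bound of Lemma 1 gives convergence below the threshold of $P^0$. Monotonicity extends this to the remaining levels, and the Lipschitz bound makes it uniform in $s$.

Fix $\tau>0$ so that $P^1$ remains a witness, with a margin independent of $K$. For a fixed $\theta_0>0$ and $\theta\in[\theta_0,1]$, define
$$B=\theta P^1+(1-\theta)\delta_0,$$
where $\delta_0$ is the point mass at degree 0. Then $F_B=\theta F_{P^1}$, while $S$ and $\Theta$ do not depend on $\theta$. Moreover,
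$$ck^{-3}\le B(k)\le Ck^{-3}\quad(1\le k\le K),\qquad c\le\langle k\rangle_B\le C. \tag{9}$$

The terms with $k\le a$ give $S(a)\ge c\ln\min(a,K)$. We can therefore fix $\bar a$ and $K_0$ such that $S(\bar a)\ge\bar s+1$ for $K\ge K_0$. We also take $K_0$ beyond the support of $P^0$. On $[s_1,\bar a]$, the first three derivatives of $S$ are bounded, by (3). The terms with $k=1$ give
$$S'\ge c,\qquad Y_B\ge c,\qquad-\Theta'\ge c. \tag{10}$$

**Lemma 5.** Let $K\ge K_0$, $5\ell+2\le d\le K$ and $b\in[s_1,\bar a]$. Put $\beta=(1+2d^2/K)^{-\bar a}$. There are distributions $P_\xi$, defined for $|\xi|\le c\Lambda_d^{-1/2}$ and equal to $B$ at $\xi=0$, with these properties.

1. They share their first $d-5\ell$ moments, and $|P_\xi(k)-B(k)|\le B(k)/100$ for all $k$.
2. On $s_1\le s\le\bar s$, the function $F(\xi,s)=F_{P_\xi}(s)$ has all partial derivatives of order at most 3 bounded by $C$, and $\partial_s^2F\ge c$.
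3. With $a=a_B(s)$, there is a smooth function $H\ge c\beta$ such that
$$\partial_\xi F(0,s)=(1-2\Theta(a))(a-b)H(a). \tag{11}$$

*Proof.* Let $M(x)=x(x+b)r(x)^5$ and $\mu_k=\nu_kM(k)$. The degree of $M$ is $5\ell-3$, so $\mu$ annihilates polynomials of degree at most $d-5\ell$. Also, $\mu_0=0$ and $|\mu_k|\le C\Lambda_d^{1/2}k^{-3}$ for $k\ge1$. Set $P_\xi=B+\xi\mu$. Part 1 follows from (9).

The quotient $(M(k)-M(-a))/(k+a)$ is a polynomial in $k$ of degree less than $d$. Hence
$$\varphi(a):=\sum_k\frac{\mu_k}{k+a}=M(-a)g(a)=a(a-b)r(-a)^5g(a).$$
By Lemmas 2 and 3, $\varphi$ and its first three derivatives are bounded on $[s_1,\bar a]$. Since $k^2/(k+a)=k-a+a^2/(k+a)$,
$$S_{P_\xi}(a)=S(a)+\xi\,\frac{a^3\varphi(a)}{\langle k\rangle}.$$
After shrinking the constant in the range of $\xi$, we have $S_{P_\xi}'\ge c$ on $[s_1,\bar a]$ and $S_{P_\xi}(\bar a)>\bar s$. The implicit function theorem bounds the derivatives of $a=a_{P_\xi}(s)$ up to order 3. By (3),
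$$F(\xi,s)=\langle k\rangle\Big(\frac1a-\frac{s}{a^2}\Big),$$
so the same holds for $F$. The pair of degrees 1 and 2 in (4) gives $\partial_s^2F=-\sigma_{P_\xi}'/S_{P_\xi}'\ge c$. This proves part 2.

At $\xi=0$, we have $\partial_\xi a=-a^3\varphi/(\langle k\rangle S')$. Thus $\partial_\xi F=(1-2\Theta)a\varphi/S'$. This is (11) with $H=a^2r(-a)^5g(a)/S'(a)$, and $H\ge c\beta$ by Lemmas 2 and 3. ∎

### B. Regret with and without Switching

**Proposition 3.** For type $j\in\{1,2\}$, $K\ge K_0$ and $5\ell+2\le d\le K$,
$$R(d-5\ell,K)\ge c\,(1+2d^2/K)^{-C}\Lambda_d^{-1/j}.$$
The bound holds even if the operator knows that $P$ is one of two specified distributions from Lemma 5.

*Proof.* A strategy has the same law on two distributions with equal moments. It therefore suffices to bound from below the sum of their regrets at every level $s$. Put $\eta=c_1\beta\Lambda_d^{-1/2}$, where $c_1$ is a sufficiently small constant. Then $\eta^2\le c_1\beta\eta$, so errors of order $\eta^2$ can be absorbed into terms of order $\beta\eta$.

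*Type 2.* At $\theta=1$, we have $V_2(B)<V_1(B)\le w_1$. Hence $\theta_0:=\kappa(s_2)/w_1$ lies in $(0,1)$. At $\theta=\theta_0$,
$$V_1(B)\le\theta_0w_1=\kappa(s_2)\le V_2(B).$$
By continuity, we can choose $\theta\in[\theta_0,1]$ with $V_1(B)=V_2(B)$. Let $v_1\le s_2\le v_2$ be the corresponding minimizers. By (10),
$$\kappa(s_2)+w_1F_B(s_2)\ge V_2(B)+(w_1-w_2)F_B(s_2)\ge V_1(B)+c.$$
The function $\kappa+w_1F_B$ is $C$-Lipschitz, so $v_2-v_1\ge s_2-v_1\ge c$.

Put $a_i=a_B(v_i)$. Then $a_2-a_1\ge c$ and $\Theta(a_1)-\Theta(a_2)\ge c$. For at least one index $i$, we therefore have $|1-2\Theta(a_i)|\ge c$. Apply Lemma 5 with $b=a_{3-i}$. By (11),
$$|\partial_\xi F(0,v_i)|\ge c\beta,\qquad\partial_\xi F(0,v_{3-i})=0.$$

For $l=1,2$, we have
$$V_l(P_\xi)=V_l(B)+\xi w_l\,\partial_\xi F(0,v_l)+O(\xi^2).$$
The upper estimate follows by evaluating at $v_l$. For the lower estimate, moving to another feasible level $s\le\bar s$ raises the unperturbed objective by at least $c(s-v_l)^2$. It changes the perturbation by at most $C|\xi||s-v_l|$, so the net saving is $O(\xi^2)$.

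It follows that $V_1-V_2$ has opposite signs at $P_\eta$ and $P_{-\eta}$, with modulus at least $c\beta\eta$ at both. A level below $s_2$ costs at least $V_1$, and every other level costs at least $V_2$. The two regrets therefore sum to at least $c\beta\eta\ge c\beta^2\Lambda_d^{-1/2}$.

*Type 1.* Let $\kappa_0=\kappa'(s_1+)>0$. The witness property and convexity give $-w_1F_{P^1}'(s_1)\ge\kappa_0+c$. Since $F_{P^1}''\le C$, there is a constant $\delta>0$ such that $[s_1,s_1+3\delta]\subset\mathcal I\cap[s_1,\bar s]$ and, on this interval,
$$\kappa\text{ is linear},\qquad -w_1F_{P^1}'>\kappa_0. \tag{12}$$
By (10), one of the levels $v\in\{s_1+\delta,s_1+2\delta\}$ satisfies $|1-2\Theta(b)|\ge c$, where $b=a_{P^1}(v)$. Choose
$$\theta=\frac{\kappa_0}{-w_1F_{P^1}'(v)}.$$
By Lemma 1 and (12), $\theta_0:=\kappa_0s_1/w_1\le\theta<1$. Now $\hat J_B'(v)=0$, so $v$ minimizes $\hat J_B$.

Apply Lemma 5 with this $b$. Differentiating (11) gives $|\partial_s\partial_\xi F(0,v)|\ge c\beta$. Hence $|\hat J_{P_\eta}'(v)|\ge c\beta\eta$. The second derivative of $\hat J_{P_\eta}$ is bounded on $(v-\delta,v+\delta)$, so its minimizer on $\mathcal I$ is at distance at least $c\beta\eta$ from $v$.

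Both $\hat J_B$ and $\hat J_{P_\eta}$ are $c$-strongly convex on $\mathcal I\cap[s_1,\bar s]$. By (2), the regrets on $B$ and $P_\eta$ sum to at least
$$c(\beta\eta)^2\ge c\beta^4\Lambda_d^{-1}$$
at every level in this set where $w(s)=w_1$. Levels above $\bar s$ have regret at least 1.

It remains to consider $s\ge s_2$ when $w_1>w_2$. Let $v'\le s_2$ minimize $\hat J_{P^1}$ on $\mathcal I$. By (12), $v'\ge v+\delta$. Using (2),
$$\begin{aligned}J_B(s)&=\theta J_{P^1}(s)+(1-\theta)\kappa(s)\\&\ge\theta\hat J_{P^1}(v')+(1-\theta)\kappa(v')=\hat J_B(v')\ge\hat J_B(v)+c\delta^2.\end{aligned}$$
These levels have regret at least a constant, which completes the proof. ∎

### C. The Number of Moments

Let $D_K(x)$ be the least $d\in\{0,\dots,K\}$ with $\Lambda_d\ge x$, or $K$ if there is none.

**Theorem 1.** Fix positive rates and linear costs of type $j$. If $j=0$, then $N(\varepsilon,K)=0$. If $j\in\{1,2\}$, then, uniformly in $K\ge1$ and $0<\varepsilon<1$,
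$$N(\varepsilon,K)=D_K(\varepsilon^{-j})+O(\sqrt K).$$
In particular, for $e^{-K^{2/3}}\le\varepsilon<1$,
$$N(\varepsilon,K)=\sqrt{jK\ln(1/\varepsilon)}+O(\sqrt K).$$

*Proof.* Type 0 is immediate. Otherwise put $D=D_K(\varepsilon^{-j})$ and $h=\lceil\Gamma\sqrt K\rceil$, where $\Gamma$ is a large constant. For $d+h\le K$, equation (5) gives
$$\ln\frac{\Lambda_{d+h}}{\Lambda_d}\ge\frac{(d+h)^2-d^2}{K+1/2}\ge\frac{\Gamma d}{\sqrt K}+\frac{\Gamma^2}{2}. \tag{13}$$

For the upper bound, we may assume $D+h<K$, since $N\le K$. Then $\Lambda_{D+h}\ge e^{\Gamma^2/2}\varepsilon^{-j}$. For large $\Gamma$, Proposition 1 gives $R(D+h+2\ell,K)\le\varepsilon$.

For the lower bound, put $d=D-1-h$. If $K<K_0$ or $d<5\ell+2$, then $D=O(\sqrt K)$ and there is nothing to prove. Otherwise $\Lambda_{d+h}<\varepsilon^{-j}$. With $L=d^2/K$, Proposition 3 and (13) give
$$R(d-5\ell,K)\ge c\,\varepsilon\,(1+2L)^{-C}\exp\Big(\frac{\Gamma\sqrt L}{2}+\frac{\Gamma^2}{4}\Big).$$
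For large $\Gamma$, this exceeds $\varepsilon$ for every $L\ge0$. Hence $N>d-5\ell$.

Finally, for $d\le K/2$, equation (5) gives
$$\ln\Lambda_d=\frac{d^2}{K}\Big(1+O\Big(\frac1K+\frac{d^2}{K^2}\Big)\Big).$$
Inverting this yields $D_K(e^y)=\sqrt{Ky}+O(\sqrt K)$ for $0\le y\le2K^{2/3}$. ∎

*Remark:* The factor $\sqrt2$ comes from equilibrium switching. Without switching, the regret is quadratic in the prediction error. Near a tie between two regimes, the same error can select the wrong regime, and the regret is linear.

*Remark:* In types 1 and 2, taking $d=6\ell$ in Proposition 3 shows that $\lceil\sqrt K\rceil$ exact moments leave a regret bounded away from zero as $K\to\infty$. By Theorem 1, exact optimality requires at least $K-O(\sqrt K)$ moments.

## VI. Case Studies

### A. Both Nontrivial Types Occur

The model-mismatch experiment of [1] uses spreading rates $0.3$, recovery rates $0.3$ and $0.5$, corresponding unit costs $10$ and $15$, and severity weights $50$. In our notation,
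$$s_1=1,\qquad s_2=\tfrac53,\qquad\kappa(s)=3(s-1)+4.5\,(s-\tfrac53)_+.$$
On a 2-regular network, $F(s)=(1-s/2)_+$, so $J(1)=25$ and $J(2)=4.5$. These parameters have type 1.

Now lower $w_2$ to any value in $(0,50)$. The same network has $V_2\le4.5$ and $V_1=31/3$, so the parameters have type 2.

### B. Unbounded Degrees

Without a degree bound, even the entire moment sequence can be insufficient. We use a classical kind of lattice counterexample to moment uniqueness; compare [15]. For an integer $b\ge2$, let $c_i=b^i/\prod_{l=1}^i(b^l-1)$. Euler's identity states that
$$\sum_{i\ge0}c_ix^i=\prod_{l\ge0}(1+xb^{-l}).$$
Let $P_{\rm even}$ give degree $b^i$ a mass proportional to $c_i$ for even $i$. Define $P_{\rm odd}$ in the same way for odd $i$. The product vanishes at $x=-b^n$ for every integer $n\ge0$. The two distributions therefore share all their moments, which are $\langle k^n\rangle=\prod_{l=1}^n(1+b^l)$.

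As $b\to\infty$, we have $P_{\rm even}(1)\to1$ and $P_{\rm odd}(b)\to1$. Equation (3) remains valid and gives $1-\Theta(a)\le a/(b+1)$. Hence, locally uniformly in $s>0$,
$$F_{P_{\rm even}}(s)\to\frac1{1+s},\qquad F_{P_{\rm odd}}(s)\to1.$$
At $s=99$, the severities approach 1% and 100%.

For the type 1 parameters above, the sum of the two regrets tends to $2\kappa(s)+50/(1+s)-20.75$. Its minimum is 2, attained at $s=5/3$. Every strategy based on moments therefore has regret at least $1-o(1)$ on one of the two networks.

## VII. Conclusion

For the degree-based steady-state problem with linear costs, we have determined the number of degree moments needed for near-optimal curing up to an additive $O(\sqrt K)$. Whenever curing can pay, no fixed number of moments achieves arbitrarily small regret on all networks. A possible switch to a milder strain multiplies the leading square-root term by $\sqrt2$. Statistics of the form $\langle k/(k+b)\rangle$ remove the dependence on the maximum degree.

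The constants in our error terms are not optimized and may be large. Nonlinear costs, noisy statistics, and the optimality of the $\log^2(1/\varepsilon)$ bound for freely chosen statistics remain open.
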